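# On Repeated Selection in the Presence of Implicit Variance

Claude

*Autonomous unpublished manuscript*

## Abstract

When quality estimates are unbiased but noisier for one group, keeping the best-scored fraction $\alpha$ of the candidates favors the noisier group exactly when $\alpha<1/2$. Emelianov, Gast, Gummadi and Loiseau [*Proc. of EC '20*] proved this for normal qualities. They also showed that demographic parity improves the utility of the selection at every budget $\alpha\ne1/2$. Senior positions, however, are reached by passing many selections. We ask: who is left when the same selection is applied again and again to its own survivors, and do fairness mechanisms still help?

We show that a different critical budget takes over. It is always below $1/4$, and for normal noise it is $\alpha^*\approx0.187$. It does not depend on the variances or the group sizes, and it is the same for a broad class of light-tailed quality distributions. The share of the noisier group among the survivors tends to one if $\alpha<\alpha^*$ and to zero if $\alpha>\alpha^*$. Yet the two groups' selection rates at a single stage become equal. Imposing the four-fifths rule at every stage, or any $\gamma$-rule with $\gamma<1$, changes neither this outcome nor its leading exponent. Exact demographic parity raises the long-run utility if $\alpha<\alpha^*$ and lowers it if $\alpha>\alpha^*$, by amounts that we compute.

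## 1 Introduction

**Selection with implicit variance.** Two groups with the same distribution of quality can be selected at different rates by an unbiased evaluator. It is enough that one group is measured less precisely. Emelianov et al. [1] call this *implicit variance*. They compare the *group-oblivious* algorithm, which keeps the highest scores, with the *$\gamma$-rule*, which requires each group's selection rate to be at least $\gamma$ times the other's. In their normal model, the $\gamma$-rule never lowers the mean quality of a one-stage selection. Demographic parity ($\gamma=1$) does best among these rules.

**From one selection to a ladder.** One motivating example in [1] is the hiring of top executives. Candidates for such jobs have already been promoted many times, each time on a noisy evaluation. The two-stage model of [1] does not cover this case, because its second stage reveals the true quality.

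Repetition creates two opposing effects. Noise lets candidates pass a cutoff that lies above their quality, and such candidates are numerous. Noise also gives good candidates a new chance of being eliminated at every stage. This leads to our question: *under repeated selection, which group reaches the top, and what does a fairness mechanism imposed at every stage achieve?*

**Our model and overview of our results.** At each stage, every remaining candidate receives a fresh noisy score, and a fraction $\alpha$ is kept by one of the algorithms of [1]. We let the number of stages grow. If $F$ is the distribution function of the standardized noise, the critical budget is the unique solution in $(0,1)$ of

$$\int_{\alpha^*}^1\frac{F^{-1}(x)}{x}\,dx=0. \tag{1}$$

Theorem 1 shows that, for every $\gamma<1$, the high-variance group takes over below $\alpha^*$ and disappears above it. It also shows that the $\gamma$-rule binds at only finitely many stages. An audit of any late stage therefore finds almost equal selection rates while one group is vanishing.

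Theorem 2 gives the utility of each algorithm up to $o(1)$. The advantage of demographic parity found in [1] survives repetition for $\alpha<\alpha^*$ and is reversed for $\alpha>\alpha^*$.

Section 4 shows that the answer is different for bounded qualities, for Pareto qualities, and for evaluators who average past scores.

**Related works.** Group-dependent precision goes back to Phelps [2]. Kleinberg and Raghavan [3] showed that a quota can raise utility under implicit bias. The results of [1] are extended to biased estimates and group-dependent priors in [4], and a related admissions model is studied in [5]. These works do not iterate the noisy selection. Lu and Smits [6] find a critical selection rate for a different, one-stage question, namely whether noise raises the selected mean at a fixed cutoff.

The closest work is by Scotchmer [7], who studies promotion hierarchies, with and without memory, in which two groups differ in noise. For bounded promotion standards, she finds that an initial advantage of the noisier group is reversed: that group eventually has a lower survival rate and a higher ability. We fix the budget of each stage, as in [1], so the standards depend on the pool and grow without bound. Her pattern then holds for $\alpha>1/2$. The ability ranking is the opposite one for $\alpha<1/2$, and so is the survival ranking for $\alpha<\alpha^*$.

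Lagziel and Lehrer [8] study repeated screening of a single group. They fix the overall budget, so the per-stage budget tends to one, and they obtain perfect screening in the limit. With a fixed per-stage budget, we find a loss that persists. Denrell, Liu and Le Mens [9] give settings where further selection lowers quality.

It is well known that per-stage disparities compound [10], and fairness constraints on pipelines are studied in [11, 12]. In our setting there is no bias, and the per-stage disparity tends to zero. Our proof combines Laplace's method with a maximum principle modeled on the Erdős–Feller–Pollard proof of the renewal theorem [13].

## 2 The Model

### 2.1 Implicit variance at every stage

We work in the infinite-population limit of [1]. Groups $A$ and $B$ have positive masses $p_A$ and $p_B$, with $p_A+p_B=1$. Each candidate has a fixed quality $W$, whose density $e^{-V}$ does not depend on the group. At stage $n$, a remaining $G$-candidate receives the score

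$$\hat W_n=W-\beta_G+\sigma_G\varepsilon_n,\qquad \sigma_A>\sigma_B>0.$$

The $\varepsilon_n$ are i.i.d. and independent of $W$, with distribution function $F$ and density $f$. The biases $\beta_G$ are zero except in Proposition 3.1, Section 5 and Appendices A.1–A.4, where they are arbitrary.

**Assumption Q.** The function $V:\mathbb R\to(-\infty,\infty]$ is convex. It is finite and $C^2$ near $+\infty$, where $V'\to\infty$ and $V''/V'\to0$.

**Assumption N.** The noise is symmetric. The function $\ell=-\log F$ is $C^2$ on $\mathbb R$, with $\ell''>0$ and $\ell''(v)=O(e^{-c_1v})$ as $v\to\infty$, for some $c_1>0$.

Both hold in the normal model of [1]. Assumption Q also covers Weibull laws of shape greater than one, and Assumption N covers logistic noise.

We write $\lambda=-\ell'=f/F$. Then $\lambda(v)=\int_v^\infty\ell''$ and $\ell(v)=\int_v^\infty\lambda$, so all three functions are positive and decay exponentially at $+\infty$. By symmetry, $f\le\lambda(0)$.

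### 2.2 Selection algorithms

At stage $n$, a $G$-candidate is kept if $\hat W_n\ge\tau_{G,n}$. Let $x_{G,n}$ be the fraction of the remaining $G$-candidates who are kept. The cumulative selection rate and the group's share of the survivors are

$$y_{G,n}=\prod_{k\le n}x_{G,k},\qquad \pi_{G,n}=\frac{p_G\,y_{G,n}}{\alpha^n}.$$

The budget $\alpha\in(0,1)$ imposes $\sum_G\pi_{G,n-1}x_{G,n}=\alpha$.

*Group oblivious.* Both groups face the same cutoff.

*$\gamma$-rule.* The common cutoff is used if it gives $x_{A,n}\ge\gamma x_{B,n}$ and $x_{B,n}\ge\gamma x_{A,n}$. Otherwise the cutoff of the disfavored group is lowered and the other is raised, keeping the budget, until the violated constraint is tight. Writing $H$ for the group other than $G$, we have

$$\tau_{G,n}<\tau_{H,n}\ \Longrightarrow\ x_{G,n}=\gamma\,x_{H,n}. \tag{2}$$

The value $\gamma=0$ gives the group-oblivious algorithm, and $\gamma=0.8$ gives the four-fifths rule.

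*Demographic parity.* This is the case $\gamma=1$, where $x_{G,n}=\alpha$ and $\pi_{G,n}=p_G$.

Let $\mu_{G,n}$ be the mean quality of the $G$-candidates who pass $n$ stages. The utility is $\mathcal U_n=\sum_G\pi_{G,n}\mu_{G,n}$.

**Summary of the notation.**

| Symbol | Meaning |
|---|---|
| $S(w)=\mathrm P(W>w)$, $h=e^{-V}/S$ | tail and hazard rate of quality |
| $q_n$ | noiseless cutoff, defined by $S(q_n)=\alpha^n$ |
| $h_n$ | $h(q_n)$, which tends to infinity |
| $L$, $u$ | $\log(1/\alpha)$ and $F^{-1}(\alpha)$ |
| $\theta_{G,n}=\tau_{G,n}+\beta_G$ | threshold: quality $w$ passes with probability $F((w-\theta_{G,n})/\sigma_G)$ |
| $\nu_{G,n}$ | law of $W$ among the $G$-candidates entering stage $n$ |

For normal quality with variance $\sigma_W^2$, we have $h_n\sim\sqrt{2nL}/\sigma_W$.

## 3 Repeated Selection

### 3.1 Behavior of the selection algorithms

Two functions of the budget govern the results:

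$$c(\alpha)=\frac1L\int_u^\infty\ell(v)\,dv>0,\qquad g(\alpha)=-u-c(\alpha).$$

They express the two effects of noise. In units of $\sigma_G$, a typical survivor lies $-u$ below the current threshold, and $c(\alpha)$ is the cost of the risk of elimination at all earlier stages.

**Lemma 3.1 (Critical Budget).** *Equation (1) has a unique solution $\alpha^*\in(0,1)$, and $\alpha^*<1/4$. Moreover, $g>0$ on $(0,\alpha^*)$ and $g<0$ on $(\alpha^*,1)$.*

*Proof.* Let $J(\alpha)=\int_\alpha^1F^{-1}(x)\,dx/x$. Integration by parts gives

$$\int_u^\infty\ell=-uL+\int_u^\infty v\lambda(v)\,dv=-uL+J(\alpha),$$

so $g=-J/L$. The function $J$ increases strictly on $(0,1/2)$, starting from $-\infty$, and it is positive on $[1/2,1)$. Finally, with $a=F^{-1}(3/4)$, symmetry gives

$$J(\tfrac14)=\int_{1/4}^{1/2}F^{-1}(x)\Big(\frac1x-\frac1{1-x}\Big)dx+\int_{3/4}^1\frac{F^{-1}(x)}x\,dx>-a\log\tfrac43+a\log\tfrac43=0.\qquad\square$$

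Numerically, $\alpha^*\approx0.187$ for normal noise and $\alpha^*\approx0.182$ for logistic noise.

The next statement is the technical core of the paper.

**Proposition 3.1 (Survivors of a Long Ladder).** *Under Assumptions Q and N, for any $\gamma\in[0,1]$, any biases and each group $G$, we have $x_{G,n}\to\alpha$ and*

$$\mu_{G,n}=\theta_{G,n+1}+\sigma_Gu+o(1), \tag{3}$$

$$\frac1{h_n}\log\frac{y_{G,n}}{\alpha^n}=q_n-\mu_{G,n}-\sigma_G\,c(\alpha)+o(1). \tag{4}$$

*Proof Sketch.* The thresholds increase and stay within a constant of $q_n$. It follows that the survivors of each group concentrate around one quality level, and Laplace's method expresses their mass through the past thresholds.

The difficulty is that the thresholds depend on both groups, and the groups could take turns dominating the pool. We rule this out by a maximum principle. The number of stages spent per unit increase of the threshold is asymptotically at most a weighted average of its own past values. This forces the thresholds to spread evenly, with density $h_n/L$. Appendices A.1–A.4 give the complete proof. $\square$

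### 3.2 The $\gamma$-rule does not prevent a group from vanishing

**Theorem 1 (Representation).** *Under Assumptions Q and N, let $\gamma\in[0,1)$. Then $x_{A,n}/x_{B,n}\to1$, and the two groups face the same cutoff at all but finitely many stages. Moreover,*

$$\lim_{n\to\infty}\frac1{h_n}\log\frac{y_{A,n}}{y_{B,n}}=(\sigma_A-\sigma_B)\,g(\alpha),\qquad \lim_{n\to\infty}(\mu_{A,n}-\mu_{B,n})=(\sigma_A-\sigma_B)\,F^{-1}(\alpha).$$

*In particular, $\pi_{A,n}\to1$ if $\alpha<\alpha^*$, and $\pi_{A,n}\to0$ if $\alpha>\alpha^*$.*

*Proof.* Both rates tend to $\alpha$ by Proposition 3.1. Since $\gamma<1$, property (2) forces equal cutoffs for large $n$. Subtracting (3) for the two groups gives the second limit. Subtracting (4) then gives the first. The last claim follows from Lemma 3.1 and $h_n\to\infty$. $\square$

For normal quality and $\alpha\ne\alpha^*$, the losing group's share is therefore $e^{-\Theta(\sqrt n)}$. The constraints of the $\gamma$-rule exclude only a decay faster than $\gamma^n$. Since $\gamma$ does not appear in the limits, even a $99\%$ rule leaves the leading exponent unchanged.

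### 3.3 Demographic parity helps below the critical budget and hurts above it

Without noise, the utility would be $\mathrm E[W\mid W>q_n]=q_n+o(1)$. With noise, a constant loss remains, however many evaluations the survivors have passed.

**Theorem 2 (Utility).** *Under Assumptions Q and N, for every $\gamma\in[0,1]$,*

$$\mathcal U_n=q_n-c(\alpha)\,\big(\pi_{A,n}\sigma_A+\pi_{B,n}\sigma_B\big)+o(1). \tag{5}$$

*Consequently, for every $\gamma<1$, including the group-oblivious algorithm,*

$$\lim_{n\to\infty}\big(\mathcal U_n^{\mathrm{dp}}-\mathcal U_n^{\gamma\text{-rule}}\big)=\begin{cases}+\,p_B(\sigma_A-\sigma_B)\,c(\alpha)&\text{if }\alpha<\alpha^*,\\[2pt]-\,p_A(\sigma_A-\sigma_B)\,c(\alpha)&\text{if }\alpha>\alpha^*.\end{cases}$$

*Proof.* Multiply (4) by $\pi_{G,n}$ and sum over $G$. The left side becomes $h_n^{-1}\sum_G\pi_{G,n}\log(\pi_{G,n}/p_G)$. The sum is bounded, so this tends to zero, which proves (5). Under demographic parity $\pi_{G,n}=p_G$. For $\gamma<1$, Theorem 1 gives the limit of $\pi_{G,n}$. $\square$

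The table collects the conclusions for the normal model. Its first two rows are from [1].

| | $\alpha<\alpha^*$ | $\alpha^*<\alpha<1/2$ | $\alpha>1/2$ |
|---|---|---|---|
| Group favored by one oblivious stage | $A$ | $A$ | $B$ |
| Effect of parity on one-stage utility | gain | gain | gain |
| Group that fills the top of a long ladder ($\gamma<1$) | $A$ | $B$ | $B$ |
| Group with the better survivors ($\gamma<1$) | $B$ | $B$ | $A$ |
| Effect of parity on long-run utility | gain | loss | loss |

## 4 Other Tails and Averaged Scores

This section concerns the group-oblivious algorithm. We first show that some condition on the upper tail of quality is needed.

**Proposition 4.1.** *Let Assumption N hold.*

1. *If $W$ is non-constant and bounded above, then $\pi_{A,n}\to1$ for $\alpha<1/2$, and $\pi_{A,n}\to0$ for $\alpha>1/2$.*
2. *If $W$ has a Pareto law, then $\pi_{A,n}\to p_A$ for every $\alpha$.*

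One might next expect the disparity to disappear if the evaluator averaged all past scores, since the estimation error then tends to zero. It does not.

**Proposition 4.2.** *Let quality be normal and noise standard normal. Suppose that stage $n$ ranks the remaining candidates by $\frac1n\sum_{k\le n}\hat W_k$. Then, for every $\alpha\in(0,1)$,*

$$\frac{y_{A,n}}{y_{B,n}}\longrightarrow\alpha^{-(\sigma_A^2-\sigma_B^2)/\sigma_W^2}>1.$$

Averaging thus keeps both groups present, but it leaves the noisier one overrepresented at every budget. Both propositions are proved in Appendix A.5.

## 5 Discussion and Extensions

*An exchange rate between variance and bias.* Combining implicit variance with additive bias is suggested in [1] and carried out for one stage in [4]. Proposition 3.1 allows biases, so the proof of Theorem 1 gives, for every $\gamma<1$,

$$\frac1{h_n}\log\frac{y_{A,n}}{y_{B,n}}\longrightarrow(\sigma_A-\sigma_B)\,g(\alpha)-(\beta_A-\beta_B).$$

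For long-run representation, one unit of noise scale is worth exactly a score bonus of $g(\alpha)$. Per-stage rates still become equal, whatever the size of the bias.

*Auditing a pipeline.* Selection rates at a late stage say little about who is being excluded, because the surviving pools have adjusted to the evaluation. The cumulative rates $y_{G,n}$ do reveal the disparity. This supports measuring global fairness in the sense of [12].

*Limits of the analysis.* We let the population grow first and the number of stages second. We give no rate of convergence, so the theorems do not determine what happens in a given short ladder. At $\alpha=\alpha^*$ we show only that $\log(y_{A,n}/y_{B,n})=o(h_n)$, and the limiting shares there remain open.

## References

[1] V. Emelianov, N. Gast, K. P. Gummadi, P. Loiseau. On fair selection in the presence of implicit variance. *EC*, 2020. arXiv:2006.13699.

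[2] E. Phelps. The statistical theory of racism and sexism. *American Economic Review* 62, 1972.

[3] J. Kleinberg, M. Raghavan. Selection problems in the presence of implicit bias. *ITCS*, 2018.

[4] V. Emelianov, N. Gast, K. P. Gummadi, P. Loiseau. On fair selection in the presence of implicit and differential variance. *Artificial Intelligence* 302, 2022. arXiv:2112.05630.

[5] N. Garg, H. Li, F. Monachou. Standardized tests and affirmative action: The role of bias and variance. *FAccT*, 2021.

[6] Y. Lu, J. Smits. Decision noise in threshold selection. arXiv:2610.11089, 2026.

[7] S. Scotchmer. Risk taking and gender in hierarchies. *Theoretical Economics* 3, 499–524, 2008.

[8] D. Lagziel, E. Lehrer. Dynamic screening. arXiv:2204.13392, 2022.

[9] J. Denrell, C. Liu, G. Le Mens. When more selection is worse. *Strategy Science* 2, 2017.

[10] R. Martell, D. Lane, C. Emrich. Male–female differences: A computer simulation. *American Psychologist* 51, 1996.

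[11] A. Bower et al. Fair pipelines. *FAT/ML*, 2017.

[12] V. Emelianov, G. Arvanitakis, N. Gast, K. Gummadi, P. Loiseau. The price of local fairness in multistage selection. *IJCAI*, 2019.

[13] P. Erdős, W. Feller, H. Pollard. A property of power series with positive coefficients. *Bulletin of the AMS* 55, 1949.

## A Omitted Proofs

Constants $C$ depend only on the model and may change from line to line.

We use the following consequences of Assumption Q. The density is log-concave, so $h$ is nondecreasing. Since $(\log V')'\to0$, we have $V'(w+z)\sim V'(w)$ as $w\to\infty$, uniformly for bounded $z$. By convexity, $1/h(w)=\int_0^\infty e^{V(w)-V(w+z)}dz$ lies between $(1-e^{-V'(w+1)})/V'(w+1)$ and $1/V'(w)$ for large $w$. Hence, uniformly for bounded $z$,

$$h(q_n+z)\sim V'(q_n+z)\sim h_n,\qquad V''(q_n+z)=o(h_n). \tag{6}$$

For fixed $b$, we also have $h(t+b)\le Ch(t)$ for all $t\ge q_1$.

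Let $N(t)=-\log S(t)/L$, so that $N(q_k)=k$ and $N'=h/L$. An interval of length $D$ to the left of $t$ therefore contains at most $Dh(t)/L+1$ of the points $q_k$. For fixed $D$, the interval $[q_n-D,q_n]$ contains $(D/L+o(1))h_n$ of them. Also $q_{n+1}-q_n\to0$ and $h_{n+1}\sim h_n$.

### A.1 The thresholds increase

Define $\delta_{G,n}$ as the increase of $G$'s threshold that would leave its selection rate unchanged:

$$\int F\Big(\frac{w-\theta_{G,n}-\delta_{G,n}}{\sigma_G}\Big)\,\nu_{G,n+1}(dw)=x_{G,n}.$$

**Lemma A.1.** *For any non-constant $W$ and each group $G$,*

$$\theta_{G,n+1}-\theta_{G,n}\ge\min(\delta_{A,n},\delta_{B,n})>0.$$

*Proof.* Let $P(w)=F((w-\theta_{G,n})/\sigma_G)$. Since $d\nu_{G,n+1}=P\,d\nu_{G,n}/x_{G,n}$,

$$\int\big[P(w)-P(w-\delta_{G,n})\big]\,\nu_{G,n+1}(dw)=\frac{\operatorname{Var}_{\nu_{G,n}}(P)}{x_{G,n}}>0. \tag{7}$$

So $\delta=\min_G\delta_{G,n}$ is positive.

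Suppose that $\theta_{G,n+1}<\theta_{G,n}+\delta$. Then $x_{G,n+1}>x_{G,n}$. By Jensen's inequality,

$$\sum_{K\in\{A,B\}}\pi_{K,n}x_{K,n}=\frac1\alpha\sum_K\pi_{K,n-1}x_{K,n}^2\ge\alpha=\sum_K\pi_{K,n}x_{K,n+1}.$$

Hence $x_{H,n+1}<x_{H,n}$, and so $\theta_{H,n+1}>\theta_{H,n}+\delta$. From stage $n$ to stage $n+1$, the difference $\tau_G-\tau_H$ thus strictly decreases, while the ratio $x_G/x_H$ strictly increases.

This is impossible if $\gamma=0$, since the cutoffs are then equal. If $\gamma>0$, the ratio always lies in $[\gamma,1/\gamma]$. It is therefore below $1/\gamma$ at stage $n$ and above $\gamma$ at stage $n+1$. By (2), $\tau_{G,n}\le\tau_{H,n}$ and $\tau_{G,n+1}\ge\tau_{H,n+1}$, a contradiction. $\square$

### A.2 A priori bounds

**Lemma A.2.** *For all $G$ and $n\ge1$,*

$$|\theta_{G,n}-q_n|\le C\qquad\text{and}\qquad|\log(y_{G,n}/\alpha^n)|\le Ch_n.$$

*Proof.* **A bound on the surviving mass.** Suppose that $t\ge q_1$, $D\ge0$, and $\theta_{G,k}\le\min(t,q_k+D)$ for all $k\le n$. We claim that

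$$-\log y_{G,n}\le LN(t)+\frac L2\big(n-N(t)\big)_++\Big(C+\frac D2\Big)h(t), \tag{8}$$

with $C$ independent of $t$, $D$ and $n$.

Choose $b\ge0$ with $\ell(b/\sigma_G)\le L/2$. Counting only candidates of quality above $t+b$ gives

$$-\log y_{G,n}\le LN(t)+b\,h(t+b)+\sum_{k\le n}\ell\Big(\frac{t+b-\theta_{G,k}}{\sigma_G}\Big).$$

A term with $q_k<t-D$ is at most $\ell((t-D-q_k)/\sigma_G)$. Grouping the $q_k$ into unit intervals shows that these terms total at most $Ch(t)$. There are at most $(n-N(t))_++Dh(t)/L+1$ other terms, and each is at most $L/2$. This proves (8).

**Upper bound on the thresholds.** Fix $a>0$ with $e^{-ah_1}\le\alpha/3$ and $F(-a/\sigma_A)\le\alpha/3$. We use the following observation twice. If at most a fraction $\alpha/3$ of a pool has quality above $t$, and all thresholds applied to it exceed $t+a$, then less than a fraction $\alpha$ passes.

In the whole pool entering stage $n+1$, the fraction with quality above $q_n+a$ is at most $S(q_n+a)/\alpha^n\le\alpha/3$. So $\min_G\theta_{G,n+1}\le q_n+2a$. Together with (2), this gives a constant $C_0\ge0$ such that, for every $G$ and $k$,

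$$\theta_{G,k}\le q_k+C_0\quad\text{or}\quad x_{G,k}\ge\alpha. \tag{9}$$

Indeed, the first alternative holds if $\tau_{G,k}\le\tau_{H,k}$, and the second holds otherwise.

Fix $G$ and let $D_n=\max_{k\le n}(\theta_{G,k}-q_k)_+$. Let $j\le n$ be the last stage at which the first alternative in (9) holds, with $j=0$ if there is none. Then

$$\frac{y_{G,n}}{\alpha^n}\ge\frac{y_{G,j}}{\alpha^j}\ge\exp\Big(-\big(C+\tfrac12D_n\big)\,h(q_n+C_0)\Big). \tag{10}$$

The second inequality is trivial for $j=0$. For $j\ge1$ it follows from (8) at stage $j$ with $t=q_j+C_0$, which applies because the thresholds increase.

For $s\ge0$, we have $S(q_n+C_0+s)\le\alpha^ne^{-s\,h(q_n+C_0)}$. By (10), $\nu_{G,n+1}$ thus puts mass at most $\alpha/3$ above $q_n+C_0+C+D_n/2+a$. Under either alternative of (9) at stage $n+1$, we obtain $\theta_{G,n+1}\le q_{n+1}+C'+D_n/2$ for a constant $C'$.

So $D_{n+1}\le\max(D_n,\,C'+D_n/2)$, and $D_n$ is bounded. Now (10) and $y_{G,n}\le\alpha^n/p_G$ give the second claim of the lemma.

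**Lower bound on the thresholds.** Let $t=\max(\theta_{G,n},q_1)$ and suppose that $t<q_n$. Apply (8) with $D=\sup_kD_k$, and use $y_{G,n}\le\alpha^n/p_G$. This gives $\frac L2(n-N(t))\le Ch(t)$. Since $L(n-N(t))\ge(q_n-t)h(t)$, we get $q_n-t\le C$. As $q_n\to\infty$, the lower bound follows. $\square$

### A.3 Laplace's method

Fix a group and drop its index. Put $u_n=F^{-1}(x_n)$. We record the past thresholds in a measure on $[0,\infty)$:

$$M_n(I)=\frac1{h_n}\,\#\{k<n:\ \theta_n-\theta_k\in I\}.$$

Lemma A.2 and the counts of the $q_k$ give

$$\sup_{n,z}M_n([z,z+1])<\infty,\qquad \liminf_nM_n([0,z])\ge\frac{z-C}{L}. \tag{11}$$

**Lemma A.3.** *The sequence $u_n$ is bounded, and the mean of $\nu_n$ is $\theta_n+\sigma u_n+o(1)$. Moreover,*

$$\int\frac{\lambda(u_n+z/\sigma)}{\sigma}\,M_n(dz)=1+o(1), \tag{12}$$

$$\frac1{h_n\delta_n}=\int\frac{\ell''(u_n+z/\sigma)}{\sigma\lambda(u_n)}\,M_n(dz)+o(1), \tag{13}$$

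$$\frac1{h_n}\log\frac{y_{n-1}}{\alpha^{n-1}}=q_n-\theta_n-\sigma u_n-\int\ell(u_n+z/\sigma)\,M_n(dz)+o(1). \tag{14}$$

*Proof.* The density of $\nu_n$ is $e^{-V_n}/y_{n-1}$, where $V_n$ is the convex function

$$V_n(w)=V(w)+\sum_{k<n}\ell\Big(\frac{w-\theta_k}\sigma\Big).$$

By (6) and Lemma A.2, uniformly for bounded $v$,

$$\frac{V_n'(\theta_n+\sigma v)}{h_n}=1-\int\frac{\lambda(v+z/\sigma)}\sigma\,M_n(dz)+o(1),$$

$$\frac{V_n''(\theta_n+\sigma v)}{h_n}=\int\frac{\ell''(v+z/\sigma)}{\sigma^2}\,M_n(dz)+o(1).$$

By (11) and exponential decay, these integrals are bounded and equicontinuous in $v$ on compact sets. The same holds for the corresponding integral of $\ell$.

For a large fixed $T$ and all large $n$, the first derivative is positive at $v=T$. It is negative at $v=-T$, because the integral there is at least $\lambda(0)M_n([0,\sigma T])/\sigma$. So $V_n$ is minimized at a point $w_n=\theta_n+\sigma v_n$ with $|v_n|\le T$. By (11) and $\ell''>0$, the curvature $\kappa_n=V_n''(w_n)$ is of exact order $h_n$.

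Equicontinuity now gives

$$V_n\big(w_n+s/\sqrt{\kappa_n}\big)-V_n(w_n)\longrightarrow s^2/2$$

locally uniformly in $s$. By convexity, the left side is at least $|s|/4$ for all $|s|\ge1$ and large $n$. Dominated convergence shows that, under $\nu_n$, the variable $\sqrt{\kappa_n}(W-w_n)$ converges to a standard normal, in law and with all moments. It also gives

$$y_{n-1}\sim e^{-V_n(w_n)}\sqrt{2\pi/\kappa_n}.$$

In particular, $x_n=F(v_n)+o(1)$, so $u_n=v_n+o(1)$. This proves the first two claims. The equation $V_n'(w_n)=0$ gives (12). Formula (14) follows from the estimate of $y_{n-1}$ and

$$V(w_n)=-\log S(w_n)-\log h(w_n)=nL+h_n(w_n-q_n)+o(h_n).$$

For (13), we use (7). Since $f$ is bounded and continuous, the right side of (7) is

$$(1+o(1))\,\frac{f(u_n)^2}{\sigma^2\kappa_nF(u_n)},$$

which tends to zero. The measure $\nu_{n+1}\le\nu_n/x_n$ also concentrates at $w_n$. The left side of (7) is therefore $F(v_n)-F(v_n-\delta_n/\sigma)+o(1)$, which forces $\delta_n\to0$. By the mean value theorem, that side then equals $\delta_n(f(u_n)/\sigma+o(1))$. Hence $\delta_n\sim\lambda(u_n)/(\sigma\kappa_n)$, which is (13). $\square$

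### A.4 Proof of Proposition 3.1

We show that $u_{G,n}\to u$ and that $M_{G,n}$ converges vaguely to $\mathrm{Leb}/L$, where $\mathrm{Leb}$ is Lebesgue measure on $[0,\infty)$. Let

$$R=\limsup_n\ \max_G\frac1{h_n\delta_{G,n}}.$$

It is finite by (11) and (13).

**Step 1: limit points.** By (11) and Lemma A.3, every subsequence has a further subsequence along which $u_{G,n}\to u_G$ and $M_{G,n}\to M_G$ vaguely, for both groups. The integrals in (12)–(14) converge along it, by (11) and exponential decay.

If $k\le n$ and $\theta_{G,n}-\theta_{G,k}$ stays bounded, then so does $q_n-q_k$. Hence $k\to\infty$ and $h_k\sim h_n$. By Lemma A.1, consecutive thresholds in such a window are at least $1/((R+o(1))h_n)$ apart. Thus $M_G\le R\,\mathrm{Leb}$. In particular, $M_G$ has no atoms, and $M_{G,n}([0,z])$ converges locally uniformly in $z$.

The kernel in (12) is positive and has Lebesgue integral $\ell(u_G)$. At every limit point we therefore have

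$$R\,\ell(u_G)\ge1,\quad\text{with equality if and only if }M_G=R\,\mathrm{Leb}. \tag{15}$$

In particular, $R>0$.

**Step 2: $R=1/L$.** Choose a group $G$ and a convergent subsequence along which $1/(h_n\delta_{G,n})\to R$. The kernel in (13) is positive and has Lebesgue integral one. Since $M_G\le R\,\mathrm{Leb}$, this forces $M_G=R\,\mathrm{Leb}$.

Fix $t>0$ and take any indices $k=k(n)\in[n-th_n,n]$. They are positive for large $n$, because $M_G$ has infinite mass. Put $d=\theta_{G,n}-\theta_{G,k}$. From $M_{G,n}([0,d])=(n-k)/h_n\le t$, we see that $d$ is bounded. Hence $h_k\sim h_n$, and

$$M_{G,k}([0,z])=\frac{h_n}{h_k}\,M_{G,n}\big((d,d+z]\big)\longrightarrow Rz.$$

By (12) at stage $k$, we get $\ell(u_{G,k})\to1/R$. The choice of $k(n)$ was arbitrary, so this convergence is uniform over the window. Since $\log x_{G,k}=-\ell(u_{G,k})$, taking $j=n-\lfloor th_n\rfloor$ gives

$$\log\frac{y_{G,n}}{\alpha^n}-\log\frac{y_{G,j}}{\alpha^j}=t\,h_n\Big(L-\frac1R+o(1)\Big).$$

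By Lemma A.2, the left side is at most $Ch_n$ in absolute value, with $C$ independent of $t$. Since $t$ is arbitrary, $R=1/L$.

**Step 3: both rates converge.** By (15), $\ell(u_G)\ge L$ at every limit point. So $\limsup_n x_{G,n}\le\alpha$ for both groups.

Suppose that $\ell(u_G)>L$ at some limit point. Then $\gamma<1$, and $x_{G,n}<\alpha<x_{H,n}$ for large $n$ in the subsequence. Property (2) gives $\tau_{G,n}\le\tau_{H,n}$. By (15), $M_H=\mathrm{Leb}/L$, while $M_G\le\mathrm{Leb}/L$ without equality. So there are $\eta>0$ and $t_0>0$ such that

$$M_G([0,z])\le\frac{z-3\eta}L\qquad\text{for all }z\ge Lt_0.$$

Fix $t_1>t_0$. For large $n$ in the subsequence, every $k$ with $t=(n-k)/h_n\in[t_0,t_1]$ satisfies

$$M_{G,n}([0,Lt+2\eta])<t<M_{H,n}([0,Lt+\eta]).$$

This means that

$$\tau_{G,n}-\tau_{G,k}>Lt+2\eta\qquad\text{and}\qquad\tau_{H,n}-\tau_{H,k}\le Lt+\eta.$$

Hence $\tau_{G,k}<\tau_{H,k}$, which is impossible if $\gamma=0$.

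If $0<\gamma<1$, property (2) gives $x_{G,k}=\gamma x_{H,k}\le\gamma\alpha+o(1)$ at all these stages. Across them, $\log(y_{G,k}/\alpha^k)$ falls by at least $(t_1-t_0)h_n(\log(1/\gamma)-o(1))$. For large $t_1$, this contradicts Lemma A.2.

So $\ell(u_G)=L$ at every limit point. By (15), $u_{G,n}\to u$ and $M_{G,n}\to\mathrm{Leb}/L$.

**Conclusion.** We have $x_{G,n}\to\alpha$, and the integral in (14) tends to

$$\frac1L\int_0^\infty\ell(u+z/\sigma_G)\,dz=\sigma_G\,c(\alpha).$$

Since $\mu_{G,n}$ is the mean of $\nu_{G,n+1}$, Lemma A.3 at stage $n+1$ gives (3) and (4). $\square$

### A.5 Proofs of Propositions 4.1 and 4.2

**Bounded quality.** Let $\bar w$ be the essential supremum of $W$. The common thresholds $\theta_n$ increase by Lemma A.1. They are bounded, because $\alpha\le\max_GF((\bar w-\theta_n)/\sigma_G)$. Call their limit $\theta$.

We claim that $y_{G,n}^{1/n}\to F((\bar w-\theta)/\sigma_G)$. For the upper bound, replace $W$ by $\bar w$. For the lower bound, count only qualities above $\bar w-\eta$ and let $\eta\downarrow0$.

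By the budget, the larger of the two limits equals $\alpha$. If $\alpha<1/2$, then $\bar w<\theta$, and the limit for $A$ is strictly larger. If $\alpha>1/2$, then $\bar w>\theta$, and the limit for $B$ is strictly larger. $\square$

**Pareto quality.** The thresholds increase, so

$$S(\theta_n+n^2)\,F(n^2/\sigma_G)^n\le y_{G,n}\le S(\theta_n-n^2)+F(-n^2/\sigma_G).$$

By Assumption N, $F(n^2/\sigma_G)^n\to1$ and $F(-n^2/\sigma_G)=o(\alpha^n)$. The lower bound and $y_{G,n}\le\alpha^n/p_G$ show that $\theta_n$ grows at least exponentially. Hence $S(\theta_n\pm n^2)\sim S(\theta_n)$, and $y_{G,n}=(1+o(1))S(\theta_n)+o(\alpha^n)$ for both groups. The budget then gives $y_{G,n}\sim\alpha^n$. $\square$

**Averaged scores.** Rescale so that $W$ is standard normal, and let $X_n$ be the average of the first $n$ scores, defined for all candidates. Write $\Phi^c$ for the standard normal tail. Define $t_n$ by $\sum_Gp_G\tilde y_{G,n}=\alpha^n$, where

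$$\tilde y_{G,n}=\mathrm P(X_n\ge t_n\mid G)=\Phi^c\Big(t_n\big/\sqrt{1+\sigma_G^2/n}\Big).$$

Normal tail asymptotics give $t_n^2\sim2nL$, and then

$$\tilde y_{G,n}/\Phi^c(t_n)\longrightarrow e^{L\sigma_G^2}. \tag{16}$$

It follows that $\Phi^c(t_{n+1})/\Phi^c(t_n)\to\alpha$, so $t_{n+1}-t_n\sim L/t_n$. Hence there is $b>0$ such that $t_n-t_k\ge b(n-k)/\sqrt n$ for all large $n$ and all $k<n$.

The survivors of stage $k$ have mass $\alpha^k$, and all of them satisfy $X_k\ge\tau_k$. So the actual cutoffs obey $\tau_k\le t_k$.

Given the group, the centered normal vector $(X_k-X_n)_{k<n}$ is uncorrelated with $X_n$, hence independent of it. Its coordinates have variance $\sigma_G^2(n-k)/(kn)$. A union bound gives

$$y_{G,n}\ge\mathrm P(X_k\ge t_k\text{ for all }k\le n\mid G)\ge\tilde y_{G,n}\Big(1-\sum_{k<n}e^{-b^2k(n-k)/(2\sigma_G^2)}\Big)=(1-o(1))\,\tilde y_{G,n}.$$

Both $y_{G,n}$ and $\tilde y_{G,n}$ average to $\alpha^n$ over the groups, and each $\tilde y_{G,n}$ is of order $\alpha^n$. Therefore $y_{G,n}\sim\tilde y_{G,n}$, and (16) gives the stated limit. $\square$
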